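\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\Rapp}{R_{\mathrm{app}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Nearly exponential lower bounds for reduced cones\\ in parametrized Optimal Transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnet-Weill, Ehrlacher and Nenna reduce optimal transport between mixtures of $K$ fixed measures to a linear program over a non-negative cone of plans. We study how many generators such a cone needs to reach accuracy $\eps$ for all mixture weights, in the worst case over finite spaces and costs with values in $[0,1]$. A grid of $(14/\eps)^{2K}$ snapshots always suffices. For small $\eps$ and large $K$, we construct a problem on which every cone needs $\exp(cK^{1-250\eps^{1/3}})$ generators, even if the marginals may be violated by $\eps$. When the target measures are Dirac masses the answer changes: for fixed small $\eps$ the optimal size is $\exp(\Theta(\sqrt K))$, although cones of snapshots may need size $\exp(cK)$. Finally, we show that arbitrary surrogates which only return the optimal value need size $\exp(c\eps^{-2}\log^2(\eps^2K))$ in the worst case, when $\eps$ is small and $\eps^2K$ is large. At fixed accuracy this exceeds every polynomial in $K$.
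\end{abstract}

\section*{Notations}
\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm.
\item The row and column sums of $\pi\in\RR_+^{X\times Y}$ are $\pi^X$ and $\pi^Y$. For probability measures, $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.
\item The letters $c$, $A$ and $K_0$ denote positive absolute constants, which may change from line to line.
\end{itemize}

\section{Introduction}
A reduced-order model replaces a large parametrized problem by one whose size does not depend on the underlying discretization. Its usefulness then depends on how this size grows with the number of parameters. We study this growth for optimal transport between mixtures.

\paragraph{Reduced cones for Optimal Transport.}
Bonnet-Weill, Ehrlacher and Nenna \cite{BEN} consider an arbitrary cost on two finite sets, and marginals which are convex combinations of $K_x$ and $K_y$ fixed measures. They look for the transport plan in a cone with $R$ non-negative generators. Their generators are snapshots, that is, optimal plans at training parameters, and they suggest that non-negative matrix factorization could shrink the cone. They prove that $K_x+K_y$ linear constraints are enough to enforce the marginals on a cone of snapshots, and they derive a posteriori error bounds. Their experiments have one or two free parameters, and they do not estimate the required $R$.

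Snapshots need exponentially many generators on very simple problems (Proposition \ref{prop:snap}). This says little about other cones, since that example is solved exactly by $K^2$ well-chosen generators. One could thus hope that a better construction always gives a size polynomial in $K$. We show that in general no construction improves much on a grid of snapshots.

\paragraph{Lower bounds for linear models.}
Lower bounds in model reduction usually concern the decay of Kolmogorov widths for a fixed number of parameters, as in \cite{GU}. Here the relevant quantity is an approximate non-negative rank of the whole family of plans. It differs from the rank of a single plan, which is constrained in \cite{For}. Non-negative rank was connected to linear programming and communication complexity by Yannakakis \cite{Yan}. Approximate versions of it are bounded by showing that a matrix has no large, nearly constant submatrix \cite{BFPS,KMSY}.

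The standard hard matrix is that of set disjointness. On a universe of size $K$, its communication complexity is linear in $K$ for correlated inputs \cite{Raz}, but only of order $\sqrt K$ for independent inputs \cite{BFS,BGK}. In our setting the inputs are the parameter and a point drawn from a fixed source measure, so they are independent. A direct reduction therefore stops at $\exp(c\sqrt K)$. Our main construction goes further: with only $K$ measures, it forces near-optimal plans to solve a disjointness problem on the universe of all $w$-tuples, at an accuracy of order $w^{-3}$ that does not depend on $K$.

\paragraph{Contributions of this work.}
All costs take values in $[0,1]$, we have $K_x,K_y\le K$, and accuracy $\eps$ is required at every parameter.
\begin{itemize}
\item[(i)] For $\eps\le10^{-8}$ and large $K$, some problem requires $\exp(cK^{1-250\eps^{1/3}})$ generators (Theorem \ref{thm:main}). Hence there is no $\delta>0$ such that a size $\exp(O_\eps(K^{1-\delta}))$ suffices at every fixed accuracy. For $\eps=(\log K)^{-3}$, the logarithm of the optimal worst-case size lies between $cK$ and $AK\log\log K$.
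\item[(ii)] If the target space has at most $K$ points and $\eps\le1/300$ is fixed, the optimal worst-case size is $\exp(\Theta(\sqrt K))$ (Theorem \ref{thm:dirac}).
\item[(iii)] For $\eps\le1/40$ and $\eps^2K$ large, approximating the optimal value alone can require size $\exp(c\eps^{-2}\log^2(\eps^2K))$ (Theorem \ref{thm:value}). This holds for every data structure, and for the fully reduced model of \cite{BEN} with any cone and any dual spaces.
\end{itemize}
We know of no earlier lower bound that is superpolynomial in $K$ at fixed accuracy and applies to arbitrary cones. Our examples live on very large spaces, as they must, because the high-fidelity problem is itself a model. They also need general costs. For a Lipschitz cost on a cube of fixed dimension, the block approximation of \cite{CDPS} gives a cone of size $O_\eps(K_xK_y)$.

\paragraph{Outline.}
Section \ref{sec:setting} defines the problem and treats snapshots. Section \ref{sec:criterion} gives a criterion for lower bounds on cones. Sections \ref{sec:dirac}, \ref{sec:main} and \ref{sec:value} prove (ii), (i) and (iii), respectively.

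\section{High-fidelity problem and reduced cones}\label{sec:setting}

\subsection{Presentation of the problem}
A \emph{family} $\cF$ consists of finite sets $X,Y$, a cost $C:X\times Y\to[0,1]$, probability measures $\mu_1,\dots,\mu_{K_x}$ on $X$ and probability measures $\nu_1,\dots,\nu_{K_y}$ on $Y$. The parameter set $\cA$ consists of the pairs $\alpha=(\alpha^x,\alpha^y)$ of probability vectors of lengths $K_x$ and $K_y$. We put $\mu(\alpha)=\sum_k\alpha^x_k\mu_k$, $\nu(\alpha)=\sum_l\alpha^y_l\nu_l$ and
\[
I(\alpha)=\min\bigl\{\langle C,\pi\rangle:\ \pi\ge0,\ \pi^X=\mu(\alpha),\ \pi^Y=\nu(\alpha)\bigr\}.
\]
Potentials $(\varphi,\psi)$ are \emph{admissible} if their \emph{slack} $C(x,y)-\varphi(x)-\psi(y)$ is non-negative. If the slack also vanishes on the support of some coupling of $\mu(\alpha)$ and $\nu(\alpha)$, then the potentials are optimal: $\langle\varphi,\mu(\alpha)\rangle+\langle\psi,\nu(\alpha)\rangle=I(\alpha)$. Since $0\le C\le1$, changing one marginal by $\eta$ in total variation changes the optimal value by at most $\eta$.

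\begin{defi}
A matrix $\pi\in\RR_+^{X\times Y}$ is an $\eps$-solution at $\alpha$ if
\[
\langle C,\pi\rangle\le I(\alpha)+\eps,\qquad
\|\pi^X-\mu(\alpha)\|_1+\|\pi^Y-\nu(\alpha)\|_1\le\eps .
\]
We denote by $\Rapp(\cF,\eps)$ the least number of generators of a convex cone $\cW\subset\RR_+^{X\times Y}$ that contains an $\eps$-solution at every $\alpha\in\cA$. We define $R(\cF,\eps)$ in the same way, with the marginals required to be exact.
\end{defi}

Thus $\Rapp\le R$. We prove lower bounds for $\Rapp$ and upper bounds for $R$. The number $R(\cF,\eps)$ is the least size at which the primal semi-reduced model of \cite[Section 3.2]{BEN}, with an arbitrary cone, has error at most $\eps$. The model used in the experiments of \cite{BEN} is equivalent to a semi-reduced one \cite[Section 3.4]{BEN}.

\subsection{Cones of snapshots}
The following elementary bounds serve as a point of comparison.

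\begin{prop}\label{prop:snap}
Let $0<\eps<1/2$. If $K_x,K_y\le K$, some cone of at most $(14/\eps)^{2K}$ snapshots contains, at every parameter, an $\eps$-solution with exact marginals. For even $K$, there is a family with $K_x=1$ and $|X|=|Y|=K_y=K$ on which this requires at least $2^{(1/2-\eps)K}$ snapshots.
\end{prop}
\begin{proof}
Let $\eta=\eps/3$ and $M=\lceil K/\eta\rceil$. Take a snapshot at each parameter with coordinates in $\frac1M\mathbb Z$. There are at most $\binom{M+K}{K}^2\le(14/\eps)^{2K}$ such parameters, and they include the extreme points of $\cA$. For $\alpha\in\cA$ we have $\sum_k\lfloor M\alpha^x_k/(1-\eta)\rfloor\ge M$, and likewise for $\alpha^y$. Hence $\alpha=(1-\eta)\alpha'+\eta\alpha''$ with $\alpha'$ on the grid and $\alpha''\in\cA$. Decomposing $\alpha''$ over the extreme points gives a coupling in the cone of cost at most $I(\alpha')+\eta\le I(\alpha)+3\eta$.

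For the lower bound, take $X=Y=[K]$, $C(x,y)=\one_{x\ne y}$, $\mu_1$ uniform and $\nu_l=\delta_l$. If $\alpha^y$ is uniform on a set $S$ of size $K/2$, then $I(\alpha)=1/2$. Some snapshot used at this parameter has cost at most $1/2+\eps$. Its second marginal is supported in $S$, and on at least $(1/2-\eps)K$ points. A given set of that size lies in a fraction at most $2^{-(1/2-\eps)K}$ of the sets $S$.
\end{proof}

\section{A criterion for lower bounds}\label{sec:criterion}
In this section we introduce a matrix that is hard to approximate by non-negative factorizations. We then show how to extract such an approximation from a reduced cone.

\subsection{A disjointness matrix on words}
Fix integers $n,q\ge2$ and $w\ge1$. The elements of $\Omega=[n]\times[q]$ are \emph{letters}, and those of $\Omega^w$ are \emph{words}. For $t\in[q]^n$, the letters in
\[
S_t=\{(i,t_i):i\in[n]\}
\]
are called \emph{true}, and the others \emph{false}. A word is true if all its letters are. With $Q=q^w$, a fraction $1/Q$ of the words are true. Let $Z=(\Omega^w)^Q$ be the set of lists of $Q$ words, and define
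\[
D(t,z)=\one\{\text{no word of the list $z$ is true for $t$}\}.
\]
Unless stated otherwise, $t$ and $z$ are uniform and independent. For every $t$,
\[
\theta:=\EE_zD(t,z)=(1-1/Q)^Q\ge1/4 .
\]
Moreover, given $t$ and $D(t,z)=0$, the first true word of $z$ is uniform on $S_t^w$.

Throughout this section, $r\ge1$ is an integer satisfying one of the following conditions:
\begin{gather}
w=1,\quad n=q,\quad r\le q/16;\label{eq:ra}\\
r\le\min\Bigl\{\frac n{36q},\ \frac12\Bigl(\frac{2q}3\Bigr)^w\Bigr\}.\label{eq:rb}
\end{gather}

\begin{lem}\label{lem:fresh}
If $U$ is a union of at most $r$ sets of the form $S_{t'}^w$, then $\PP_t\bigl(|S_t^w\cap U|>n^w/2\bigr)\le\frac12e^{-r}$.
\end{lem}
\begin{proof}
Under \eqref{eq:ra}, $|S_t\cap U|$ is a sum of $n$ independent Bernoulli variables, each of mean at most $1/4$. By Hoeffding's inequality, the probability is at most $e^{-n/8}\le e^{-2r}\le\frac12e^{-r}$.

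Under \eqref{eq:rb}, each $|S_t\cap S_{t'}|$ is binomial with mean $n/q$. By Chernoff's inequality, it exceeds $3n/(2q)$ with probability at most $e^{-n/(12q)}\le e^{-3r}$. So, outside an event of probability at most $re^{-3r}\le\frac12e^{-r}$, we have $|S_t^w\cap U|\le r(3n/(2q))^w\le n^w/2$.
\end{proof}

The next lemma adapts to words the argument of Babai, Frankl and Simon \cite{BFS}, in a form suited to non-negative factorizations.

\begin{lem}\label{lem:corr}
If $F(t,z)=\sum_{s=1}^Rp_s(t)f_s(z)$ with $p_s,f_s\ge0$, then
\[
\EE\bigl[D\min(F,1)\bigr]\le9\,\EE\bigl[(1-D)F\bigr]+2Re^{-r/10}.
\]
\end{lem}
\begin{proof}
Let $\tau$ be a probability measure on $[q]^n$ whose density with respect to the uniform measure is at most $e^r$. Put $D_\tau(z)=\sum_t\tau(t)D(t,z)$. Draw $t^1,\dots,t^r$ independently from $\tau$, and let $U_j=\bigcup_{i\le j}S_{t^i}^w$. Since the words of $z$ are independent,
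\[
\EE_z\bigl[D_\tau(z)^r\bigr]=\EE\Bigl[\Bigl(1-\frac{|U_r|}{Qn^w}\Bigr)^Q\Bigr]\le\EE\, e^{-|U_r|/n^w}.
\]
By Lemma \ref{lem:fresh}, given the earlier draws, we have $|U_j|-|U_{j-1}|\ge n^w/2$ with probability at least $1/2$. The right-hand side is therefore at most $\bigl((1+e^{-1/2})/2\bigr)^r\le0.81^r$. Markov's inequality gives
\begin{equation}\label{eq:bad}
\PP_z\bigl(D_\tau(z)>0.9\bigr)\le0.9^r\le e^{-r/10}.
\end{equation}

Now consider one product $p(t)f(z)$. Let $a$ be the largest number with $\PP(p\ge a)\ge e^{-r}$, and let $\tilde p=\min(p,a)$. Then $\PP(p\ne\tilde p)\le e^{-r}$. If $a>0$, the density $\tilde p/\EE\tilde p$ is at most $e^r$. By \eqref{eq:bad}, the inequality
\[
\EE_t[D\tilde p]\le9\,\EE_t[(1-D)\tilde p]
\]
holds for all $z$ outside a set of probability at most $e^{-r/10}$. It also holds if $a=0$. We multiply it by $f(z)$, and bound $\min(pf,1)$ by $1$ on the two exceptional sets. This gives
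\[
\EE[D\min(pf,1)]\le9\,\EE[(1-D)pf]+2e^{-r/10}.
\]
It remains to sum over $s$, using $\min(F,1)\le\sum_s\min(p_sf_s,1)$.
\end{proof}

\subsection{From cones to factorizations}
The criterion applies when optimality forces part of the source to use a fixed set of pairs $\Gamma$ exactly when $D=1$.

\begin{prop}\label{prop:crit}
Let $\cF$ be a family with $K_x=1$. Suppose that $X$ contains a set $V\times Z$ on which $\mu_1(v,z)=\rho(v)/|Z|$ with $\rho>0$. Let $\Gamma\subset X\times Y$ and $\kappa>0$. Suppose that for each $t\in[q]^n$ there are a parameter $\alpha_t$, optimal potentials $\varphi_t,\psi_t$ at $\alpha_t$ with values in $[-1,1]$, and a set $V_t\subset V$ with $\rho(V_t)\ge\kappa$, such that the slack $\sigma_t$ satisfies
\begin{equation}\label{eq:slack}
\sigma_t(x,y)\ge\tfrac12\quad\text{whenever } x=(v,z)\in V_t\times Z\text{ and }\one_\Gamma(x,y)\ne D(t,z).
\end{equation}
Then $\Rapp(\cF,\eps)\ge\frac\kappa{16}e^{r/10}$ for every $\eps\le\kappa/300$.
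\end{prop}
\begin{proof}
Suppose that a cone with $R$ generators contains an $\eps$-solution $\pi_t$ at each $\alpha_t$. The potentials are optimal and bounded by $1$, so
\[
\langle\sigma_t,\pi_t\rangle=\langle C,\pi_t\rangle-\langle\varphi_t,\pi_t^X\rangle-\langle\psi_t,\pi_t^Y\rangle\le2\eps .
\]
For $i=0,1$, let $e_i(t)$ be the $\pi_t$-mass of the pairs in \eqref{eq:slack} with $D(t,z)=i$. Then $e_0(t)+e_1(t)\le4\eps$. For $v\in V$, define
\[
F_v(t,z)=\frac{\one\{v\in V_t\}}{\mu_1(v,z)}\sum_{y:\,((v,z),y)\in\Gamma}\pi_t((v,z),y).
\]
Expanding $\pi_t$ over the generators shows that $F_v$ has the form required in Lemma \ref{lem:corr}. For each $t$,
\[
\sum_v\rho(v)\,\EE_z[(1-D)F_v]=e_0(t),\qquad
\sum_v\rho(v)\,\EE_z[D\min(F_v,1)]\ge\kappa\theta-\eps-e_1(t).
\]
For the inequality, take $x=(v,z)\in V_t\times Z$ with $D(t,z)=1$. Then $\mu_1(x)\min(F_v,1)$ is at least $\mu_1(x)-|\pi_t^X(x)-\mu_1(x)|$ minus the mass that $x$ sends outside $\Gamma$, and we sum over these $x$.

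We average over $t$ and apply Lemma \ref{lem:corr} to each $F_v$. Since $\rho(V)\le1$, we obtain
\[
\kappa/4\le\eps+\EE[e_1+9e_0]+2Re^{-r/10}\le37\eps+2Re^{-r/10}.
\]
The result follows because $37\eps\le\kappa/8$.
\end{proof}

\section{Mixtures of Dirac masses}\label{sec:dirac}
In this section the target space has at most $K$ points, while the source space is arbitrary. This is the situation of semi-discrete transport with variable weights.

\begin{thm}\label{thm:dirac}
\begin{itemize}
\item[(a)] For $K\ge K_0$, there is a family with $K_x=1$, $K_y=|Y|\le K$ and Dirac masses $\nu_l$, such that $\Rapp(\cF,1/300)\ge\exp(c\sqrt K)$.
\item[(b)] For $0<\eps<1$, every family with $|Y|\le K$ satisfies
\[
R(\cF,\eps)\le K_x\exp\bigl(A\sqrt{K/\eps}\,\log^2(2/\eps)\bigr).
\]
\end{itemize}
\end{thm}

By Proposition \ref{prop:snap}, the bound (b) cannot be reached with snapshots.

\subsection{The lower bound}
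\begin{proof}[Proof of Theorem \ref{thm:dirac}(a)]
Take $w=1$, $n=q=\lfloor\sqrt{K-1}\rfloor$ and $r=\lfloor q/16\rfloor$, so that \eqref{eq:ra} holds. Let $X=Z$ with the uniform measure, and let $Y=\Omega\cup\{\star\}$. Put $C(z,\star)=1/2$. For a letter $\omega$, put $C(z,\omega)=0$ if $\omega$ occurs in $z$, and $C(z,\omega)=1$ otherwise. The parameter $\alpha_t$ gives mass $\theta$ to $\star$ and spreads the remaining mass uniformly on $S_t$. Define
\[
\psi_t=\one_{S_t\cup\{\star\}},\qquad\varphi_t(z)=-1+\tfrac12D(t,z).
\]
These potentials are admissible, because $D(t,z)=1$ implies $C(z,y)\ge1/2$ for all $y\in S_t\cup\{\star\}$. Send each $z$ to its first true letter, or to $\star$ if there is none. This plan has the right marginals and zero slack, so the potentials are optimal.

Let $\Gamma=Z\times\{\star\}$. If $\one_\Gamma(z,y)\ne D(t,z)$, the slack is a non-negative odd multiple of $1/2$. Proposition \ref{prop:crit} thus applies, with $V$ a single point and $\kappa=1$.
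\end{proof}

\subsection{A cone of matching size}
We build the generators from communication protocols. In a deterministic protocol, two players hold one input each and exchange bits, and the transcript determines the output. The inputs that produce a given transcript, complete or partial, form a product set. In particular, independent inputs stay independent when we condition on a transcript. We use the following result.

\begin{prop}[{Bottesch, Gavinsky and Klauck \cite[Theorem 17]{BGK}}]\label{prop:BGK}
Let the players hold independent random subsets of an $m$-element set, with any given laws. For $0<\eta\le1/4$, some deterministic protocol of at most $A\sqrt m\log(1/\eta)$ bits decides whether the subsets are disjoint, with error probability at most $\eta$.
\end{prop}

Let $L=\lceil4/\eps\rceil$ and $G=\{0,1/L,\dots,1\}$, and let $\bar C$ be the cost rounded down to $G$.

\begin{lem}\label{lem:argmin}
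Let the players hold independent random inputs $x\in X$ and $\psi\in G^Y$. Some deterministic protocol of at most $B=A\sqrt{KL}\log^2L$ bits outputs a minimizer of $\bar C(x,\cdot)-\psi$, with error probability at most $1/(2L)$.
\end{lem}
\begin{proof}
Given $Y'\subset Y$ and a number $s$, the players can ask whether $\bar C(x,y)-\psi(y)\le s$ for some $y\in Y'$. This amounts to asking whether the subsets
\[
\{(y,\bar C(x,y)):y\in Y'\}\quad\text{and}\quad\{(y,g)\in Y'\times G:g\le s+\psi(y)\}
\]
of $Y'\times G$ intersect. They answer each such question by Proposition \ref{prop:BGK}, applied to the law of the inputs given the transcript so far.

They first find the minimum value by bisection. This takes $j=\lceil\log_2(2L+1)\rceil$ questions, each with error $1/(4Lj)$, and at most $A\sqrt{KL}\log^2L$ bits in all. They then find a minimizer by bisecting $Y$. The $i$-th question involves at most $2^{1-i}K$ points and is allowed error $2^{-i}/(4L)$. These questions cost at most $A\sum_{i\ge1}\sqrt{2^{-i}KL}\,(i+\log L)\le A\sqrt{KL}\log L$ bits. The errors sum to at most $1/(2L)$.
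\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dirac}(b)]
Fix $k$ and draw $x$ from $\mu_k$. Say that a protocol \emph{serves} $\psi\in G^Y$ if its error probability for this $\psi$ is at most $1/L$. Apply Lemma \ref{lem:argmin} with $\psi$ uniform on the vectors not yet served. By Markov's inequality, the protocol serves at least half of them. Hence at most $1+K\log_2(L+1)$ protocols serve all of $G^Y$. Let $\mathcal G_k$ be the collection of the $X$-factors of the product sets given by their complete transcripts. Let $\cW$ be generated by
\[
(\one_E\,\mu_k)\otimes\delta_y,\qquad k\in[K_x],\ E\in\mathcal G_k,\ y\in Y.
\]
There are at most $K_xK(1+K\log_2(L+1))2^B$ generators, which is within the stated bound.

Fix $\alpha$, and let $\mathcal P=\{\pi\in\cW:\pi^X=\mu(\alpha)\}$. Given $\psi\in[0,1]^Y$, round it down to $G^Y$. For each $k$, a protocol serving the rounded vector defines a map $X\to Y$. This map is constant on the cells of a partition of $X$ into members of $\mathcal G_k$. Transporting each $\alpha_k^x\mu_k$ by its map gives a plan $\pi\in\mathcal P$. Rounding loses at most $2/L$, and the errors of the protocols lose at most $2/L$. Thus, with $\psi^{\bar c}(x)=\min_y(C(x,y)-\psi(y))$,
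\[
\langle C,\pi\rangle+\langle\psi,\nu(\alpha)-\pi^Y\rangle
\le\langle\psi^{\bar c},\mu(\alpha)\rangle+\langle\psi,\nu(\alpha)\rangle+4/L\le I(\alpha)+\eps .
\]
By the minimax theorem on the polytopes $\mathcal P$ and $[0,1]^Y$, a single $\pi\in\mathcal P$ satisfies
\[
\langle C,\pi\rangle+\TV(\pi^Y,\nu(\alpha))\le I(\alpha)+\eps .
\]
Apply to its second coordinate a Markov kernel that sends $\pi^Y$ to $\nu(\alpha)$ and moves a total mass $\TV(\pi^Y,\nu(\alpha))$. Such a kernel maps each generator into $\cW$. The new plan lies in $\cW$, has exact marginals, and costs at most $I(\alpha)+\eps$.
\end{proof}

\section{General mixtures}\label{sec:main}
We now show that the square-root saving is lost when the measures $\nu_l$ are arbitrary.

\begin{thm}\label{thm:main}
For all $K\ge K_0$ and $0<\eps\le10^{-8}$, there is a family with $K_x=1$, $K_y\le K$ and a cost with values in $\{0,\frac12,1\}$, such that
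\[
\Rapp(\cF,\eps)\ge\exp\bigl(cK^{1-250\eps^{1/3}}\bigr).
\]
\end{thm}

We want to use words of length $w\ge2$, but we can only afford one measure per letter. The targets will be long strings of letters, and the mixture will put a small surplus on strings with more than $w^2$ true letters. A source which is exactly $w$ true letters short of this surplus will reach it cheaply only by inserting a true word from its own list. The number of true letters fluctuates on the scale $w$, so the strings obtained in this way are typical, and the surplus can absorb them.

\subsection{Construction of the family}
Let $w\ge2$, and put
\[
\lambda=w^2,\qquad j_0=\lambda+1-w,\qquad\beta=\frac1{20\lambda},\qquad V=\Omega^{q\lambda}.
\]
Let $P$ be the uniform measure on the set of strings $V$.

\paragraph{The marginals.}
Take $X=V\sqcup(V\times Z)$ and $Y=V\sqcup\{\star\}$. The source is
\[
\mu_1(v)=(1-\beta)P(v),\qquad\mu_1(v,z)=\beta P(v)/|Z|.
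\]
For each of the $nq$ letters $\omega$, define the probability measure
\[
\nu_\omega(v)=(1-\beta)\,\frac n\lambda\,\#\{i:v_i=\omega\}\,P(v),\qquad\nu_\omega(\star)=\beta .
\]
Let $\alpha_t$ give weight $1/n$ to each letter of $S_t$. The \emph{level} $\ell_t(v)$ of a string is its number of true entries. Then
\begin{equation}\label{eq:mix}
\nu(\alpha_t)(v)=(1-\beta)\frac{\ell_t(v)}\lambda P(v).
\end{equation}

\paragraph{The cost.}
Put $C(x,\star)=1$ for all $x$, and $C(v,v')=\one_{v\ne v'}$. For the sources $(v,z)$:
\begin{itemize}
\item $C((v,z),v')=0$ if $v$ and $v'$ differ in at most $w-1$ positions;
\item $C((v,z),v')=\frac12$ if they differ in exactly $w$ positions, and the entries of $v'$ at these positions, read from left to right, form a word of $z$;
\item $C((v,z),v')=1$ otherwise.
\end{itemize}
Neither the cost nor the measures $\mu_1,\nu_\omega$ depend on $t$.

\subsection{Solution of the high-fidelity problem}
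Under $P$, the level is binomial with $q\lambda$ trials and mean $\lambda$. Put $b_j=P(\ell_t=j)$, which does not depend on $t$.

\begin{lem}\label{lem:binom}
If $j_0\le i,j\le\lambda+w$ and $|i-j|\le w$, then $b_i\le9b_j$. Moreover, $b_{j_0}\ge1/(48w)$.
\end{lem}
\begin{proof}
We have
\[
\frac{b_{j+1}}{b_j}=\frac{\lambda+(\lambda-j)/(q-1)}{j+1}.
\]
For $|j-\lambda|\le w-1$, the numerator and the denominator lie in $[\lambda-w,\lambda+w]$. The first claim follows, since $\bigl(\frac{w+1}{w-1}\bigr)^w\le9$ for $w\ge2$. The formula also shows that $b_\lambda$ is the largest of the $b_j$. The variance is at most $w^2$, so Chebyshev's inequality gives $P(|\ell_t-\lambda|<2w)\ge3/4$. Hence $b_\lambda\ge3/(16w)$, and $b_{j_0}\ge b_\lambda/9$.
\end{proof}

\begin{prop}\label{prop:opt}
The following potentials are optimal at $\alpha_t$:
\[
\psi_t(v)=\one\{\ell_t(v)>\lambda\},\qquad\psi_t(\star)=1,\qquad\varphi_t(v)=-\psi_t(v),
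\]
\[
\varphi_t(v,z)=\begin{cases}-1&\text{if }\ell_t(v)>j_0,\\-\frac12(1-D(t,z))&\text{if }\ell_t(v)=j_0,\\0&\text{if }\ell_t(v)<j_0.\end{cases}
\]
\end{prop}
\begin{proof}
We first check admissibility. Since $\varphi_t\le0$ and $\psi_t\in\{0,1\}$, only pairs of cost less than $1$ whose target $v'$ has level at least $\lambda+1$ matter. For a source $v$, such a pair has $v=v'$ and zero slack. For a source $(v,z)$, cost $0$ implies $\ell_t(v)>j_0$, so $\varphi_t(v,z)=-1$. Cost $1/2$ implies $\ell_t(v)\ge j_0$, with equality only if the inserted word is true. In both cases $\varphi_t(v,z)\le-1/2$. So the potentials are admissible.

We now build a coupling with zero slack, in three steps.

\emph{Step 1.} Send the mass $(1-\beta)\min(1,\ell_t(v)/\lambda)P(v)$ from each source $v$ to the target $v$. These pairs have zero slack. By \eqref{eq:mix}, this fills all targets of level at most $\lambda$ and empties all sources $v$ of level above $\lambda$. Each target $v'$ of level above $\lambda$ still has room for at least
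\begin{equation}\label{eq:room}
\frac{1-\beta}\lambda P(v')\ge19\beta P(v').
\end{equation}

\emph{Step 2.} Send the whole mass of a source $(v,z)$, where $j=\ell_t(v)$, by the following random rules.
\begin{itemize}
\item If $j>\lambda$, send it to $v$.
\item If $j_0<j\le\lambda$, choose uniformly $w-1$ of the false positions of $v$, and overwrite them with independent uniform true letters.
\item If $j=j_0$ and $D(t,z)=0$, choose uniformly $w$ of the false positions of $v$, and overwrite them, from left to right, with the first true word of $z$.
\end{itemize}
There are enough false positions, since $q\lambda-\lambda\ge w$. Each rule ends at a level above $\lambda$ and uses only pairs of zero slack.

The first true word is uniform on $S_t^w$ and independent of $v$. Hence each rule maps the uniform law on a starting level $j$ to the uniform law on a final level $i$. The mass brought to a target $v'$ of level $i$ is then at most $\beta(b_j/b_i)P(v')$. For a given rule, $i$ determines $j$. By Lemma \ref{lem:binom}, the three rules together bring at most $(1+9+9)\beta P(v')$, which fits in \eqref{eq:room}.

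\emph{Step 3.} All remaining source mass has $\varphi_t=0$, and all remaining target mass has $\psi_t=1$. The two totals are equal, and we couple them arbitrarily. On these pairs $1=\varphi_t+\psi_t\le C\le1$, so the slack is zero.
\end{proof}

\subsection{Proof of the lower bound}
\begin{prop}\label{prop:w}
If $w\ge2$ and the integer $r\ge1$ satisfies \eqref{eq:rb}, the family above has $K_y=nq$ and
\[
\Rapp\bigl(\cF,(100w)^{-3}\bigr)\ge\frac{e^{r/10}}{16000\,w^3}.
\]
\end{prop}
\begin{proof}
We apply Proposition \ref{prop:crit} with the potentials of Proposition \ref{prop:opt} and with
\[
\rho=\beta P,\qquad V_t=\{\ell_t=j_0\},\qquad\Gamma=\{C\ne\tfrac12\}.
\]
By Lemma \ref{lem:binom}, we may take $\kappa=1/(960w^3)$, and then $(100w)^{-3}\le\kappa/300$. The function $\psi_t$ takes integer values. The cost is an integer exactly on $\Gamma$. For $v\in V_t$, the number $\varphi_t(v,z)$ is an integer exactly when $D(t,z)=1$. So if $\one_\Gamma\ne D$, the slack is a non-negative odd multiple of $1/2$. This proves \eqref{eq:slack}.
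\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w_0=\lfloor\eps^{-1/3}/100\rfloor$. Since $\eps\le10^{-8}$, we have $w_0\ge4$ and $2/w_0\le250\eps^{1/3}$. Choose
\[
w=\min\{w_0,\lceil\log K\rceil\},\qquad q=\bigl\lceil\tfrac32K^{1/w}\bigr\rceil,\qquad n=\lfloor K/q\rfloor,\qquad r=\Bigl\lfloor\frac n{36q}\Bigr\rfloor .
\]
For $K\ge K_0$ we have $w\ge4$, and thus $r\ge cK^{1-2/w}\ge c\sqrt K$. Also $\frac12(2q/3)^w\ge K/2\ge r$, so \eqref{eq:rb} holds. Since $\eps\le(100w)^{-3}$ and $w\le1+\log K$, Proposition \ref{prop:w} gives
\[
\log\Rapp(\cF,\eps)\ge cK^{1-2/w}
\]
for $K\ge K_0$. Finally, $K^{-2/w}\ge e^{-2}K^{-2/w_0}\ge e^{-2}K^{-250\eps^{1/3}}$.
\end{proof}

\section{Surrogates for the optimal value}\label{sec:value}
With general dual spaces of dimensions $N$ and $M$, the fully reduced model of \cite{BEN} imposes only $N+M$ linear conditions on the marginals. Its value could then be accurate even if its plan is not an $\eps$-solution. It is a linear program of the form
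\begin{equation}\label{eq:LP}
\widehat I(\alpha)=\min\bigl\{\langle\widehat c,p\rangle:\ p\in\RR_+^R,\ \widehat Ap=\widehat B\alpha\bigr\}.
\end{equation}
In this section we allow arbitrary real coefficients in \eqref{eq:LP}. The \emph{size} of the program is the number of variables plus the number of equations, which is $R+N+M$ for the model of \cite{BEN}.

\begin{thm}\label{thm:value}
Let $0<\eps\le1/40$ and $K\ge K_0\eps^{-2}$, and put $\Xi=\exp\bigl(c\eps^{-2}\log^2(\eps^2K)\bigr)$. There is a finite collection of families with $K_x=1$ and $K_y=K$, which differ only in their costs, with the following properties.
\begin{itemize}
\item[(a)] Suppose that each family is encoded by a bit string, from which a common decoder returns $I(\alpha)$ within $\eps$ for every $\alpha$. Then some string has length at least $\Xi$.
\item[(b)] For some family of the collection, every program \eqref{eq:LP} with $|\widehat I-I|\le\eps$ on $\cA$ has size at least $\Xi$.
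\end{itemize}
\end{thm}

\subsection{Many Gaussian translates from few measures}
We first show that about $e^{7h\sqrt d}$ measures are enough to approximate a translate of length $h$ of the standard Gaussian in $\RR^d$, with good probability in each direction. This is a case of Wyner's soft covering argument \cite{Wyn}. The scale $\sqrt d$ was suggested by the approximation of the majority function in \cite{OW}.

\begin{lem}\label{lem:cover}
Let $d\ge64$, $0<h\le1/2$ and $s=h/\sqrt d$. Let $g_1,\dots,g_K$ be independent with law $\mathcal N(0,s\,\mathrm{Id}_d)$, and put $\nu_l=\mathcal N(g_l,(1-s)\mathrm{Id}_d)$. For each unit vector $u$, there is a random convex combination $\nu^u$ of the $\nu_l$ with
\[
\EE\bigl[\TV\bigl(\nu^u,\mathcal N(hu,\mathrm{Id}_d)\bigr)^2\bigr]\le3e^{7h\sqrt d}/K .
\]
\end{lem}
\begin{proof}
We identify measures with their densities, and write $\gamma=\mathcal N(hu,\mathrm{Id}_d)$. The function
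\[
a(g)=\exp\bigl(h\langle u,g\rangle/s-h^2/(2s)\bigr)
\]
is the density of $\mathcal N(hu,s\,\mathrm{Id}_d)$ with respect to $\mathcal N(0,s\,\mathrm{Id}_d)$. Hence $\tilde\nu=\frac1K\sum_la(g_l)\nu_l$ has mean $\gamma$. Let $\nu^u$ be $\tilde\nu$ divided by its mass. Then $\|\nu^u-\tilde\nu\|_1\le\|\tilde\nu-\gamma\|_1$, so $\TV(\nu^u,\gamma)\le\|\tilde\nu-\gamma\|_1$. By the Cauchy--Schwarz inequality and independence,
\[
\EE\|\tilde\nu-\gamma\|_1^2\le\EE\int\frac{(\tilde\nu-\gamma)^2}\gamma\le\frac1K\,\EE\Bigl[a(g_1)^2\int\frac{\nu_1^2}\gamma\Bigr].
\]
Since $s\le1/16$, Gaussian integration gives
\[
\int\frac{\nu_1^2}\gamma=(1-s^2)^{-d/2}\exp\Bigl(\frac{|g_1-hu|^2}{1+s}\Bigr)\le e^{3h^2+2|g_1|^2},
\]
as well as $\EE\,a(g_1)^4=e^{6h^2/s}$ and $\EE\,e^{4|g_1|^2}=(1-8s)^{-d/2}\le e^{8sd}$. A second use of the Cauchy--Schwarz inequality yields
\[
\EE\Bigl[a(g_1)^2\int\frac{\nu_1^2}\gamma\Bigr]\le e^{3h^2+3h^2/s+4sd}\le3e^{7h\sqrt d}.\qedhere
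\]
\end{proof}

\subsection{Independent optimal values}
We now make the optimal values at many parameters vary independently. We use translations along nearly orthogonal directions, as in the construction of Ruzsa--Szemer\'edi graphs in \cite{FLN}.

\begin{prop}\label{prop:shatter}
Under the assumptions of Theorem \ref{thm:value}, there are a finite set $X=Y$, probability measures $\mu_1,\nu_1,\dots,\nu_K$ on it, and parameters $\alpha_1,\dots,\alpha_T$ with $T\ge\exp(c\eps^{-2}\log^2(\eps^2K))$, such that the following holds. For every $J\subset[T]$, there is a cost $C_J$ with values in $[0,1]$ whose optimal value satisfies
\[
I_J(\alpha_j)\ge5\eps\quad\text{for }j\in J,\qquad I_J(\alpha_j)\le2\eps\quad\text{for }j\notin J .
\]
\end{prop}
\begin{proof}
Let $h=20\eps$ and $d=\lfloor(\log(\eps^2K)/(280\eps))^2\rfloor$. By increasing $K_0$, we may assume that $d$ exceeds any given absolute constant. There are $\lfloor e^{d/1600}\rfloor$ unit vectors in $\RR^d$ whose pairwise scalar products are at most $1/20$ in absolute value. Indeed, two random normalized sign vectors violate this with probability at most $2e^{-d/800}$.

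We have $e^{7h\sqrt d}\le(\eps^2K)^{1/2}$. By Lemma \ref{lem:cover} and Markov's inequality, each of these vectors $u$ satisfies
\begin{equation}\label{eq:tv}
\TV\bigl(\nu^u,\mathcal N(hu,\mathrm{Id}_d)\bigr)\le\eps/2
\end{equation}
except with probability at most $12(\eps^2K)^{-1/2}\le1/2$. Fix $g_1,\dots,g_K$ so that \eqref{eq:tv} holds for at least half of them. Call these vectors $u_1,\dots,u_T$, and let $\alpha_j$ be given by the weights of $\nu^{u_j}$. Put $\mu_1=\mathcal N(0,\mathrm{Id}_d)$, $C_\emptyset=0$, and otherwise
\[
C_J(x,y)=\min\Bigl\{1,\max_{i\in J}|\langle u_i,x-y\rangle|\Bigr\}.
\]

Consider the transport from $\mu_1$ to $\mathcal N(hu_j,\mathrm{Id}_d)$. If $j\notin J$, the translation costs at most $h/20=\eps$. If $j\in J$, let $f(x)$ be the projection of $\langle u_j,x\rangle$ onto $[-\frac12,\frac12]$. Then $f(y)-f(x)\le C_J(x,y)$. With $\xi$ a standard real Gaussian, every coupling therefore costs at least
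\[
\int_0^h\PP\bigl(|\xi+b|\le\tfrac12\bigr)\,db\ge h\,\PP(0\le\xi\le1)\ge6\eps .
\]
By \eqref{eq:tv}, replacing the target by $\nu(\alpha_j)$ changes the optimal value by at most $\eps/2$.

It remains to discretize. Choose a measurable map $\Theta:\RR^d\to\RR^d$ with finite range such that $\min(1,|x-\Theta(x)|)$ has integral at most $\eps/4$ under each of $\mu_1,\nu_1,\dots,\nu_K$. Push all the measures forward by $\Theta$. Each $C_J$ is a pseudometric bounded by $\min(1,|x-y|)$, so every optimal value changes by at most $\eps/2$.
\end{proof}

For programs with real coefficients we count sign patterns, as in \cite{GJ}. We use Warren's theorem \cite{War}, in the form that includes zero signs \cite{PR}: a list of $s$ real polynomials of degree at most $k\ge1$ in $v$ variables takes at most $(Aks)^v$ sign patterns in $\{-,0,+\}^s$.

\begin{proof}[Proof of Theorem \ref{thm:value}]
Take the $2^T$ families of Proposition \ref{prop:shatter}. An approximation of $I_J$ within $\eps$ is at most $3\eps$ at $\alpha_j$ exactly when $j\notin J$. It therefore determines $J$. The $2^T$ strings in (a) are thus distinct, and one of them has length at least $T$.

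For (b), suppose that each family has an accurate program of size at most $m$. After padding with zeros, all these programs have $m$ variables and $m$ equations, and hence $v=m(m+K+2)$ coefficients. The inequality $\widehat I(\alpha_j)\le3\eps$ holds exactly when the last column of
\[
\begin{pmatrix}\widehat A&0&\widehat B\alpha_j\\ \widehat c^{\,\top}&1&3\eps\end{pmatrix}
\]
lies in the cone generated by the other columns. By Carath\'eodory's theorem, it suffices to test linearly independent sets of columns. By Cramer's rule, the outcome is then determined by the signs of the minors of this matrix. There are at most $2^{2m+3}$ minors, each of degree at most $m+1$ in the coefficients. Warren's theorem gives
\[
2^T\le\bigl(A(m+1)2^{2m+3}T\bigr)^v,\qquad\text{so that}\qquad T\le AKm^3\log T .
\]
Since $\log K\le\log(\eps^2K)+\eps^{-2}$, we have $T\ge K^2$ when $K_0$ is large enough. Hence $m\ge T^{1/9}$ for $K_0$ large, and (b) follows after decreasing $c$.
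\end{proof}

\begin{rmk}
Two gaps remain. Theorem \ref{thm:main} gives the size $\exp(cK)$ at accuracy $(\log K)^{-3}$, and we do not know whether this size is needed at some fixed accuracy. For optimal values alone, at fixed accuracy, we do not know the true size between the bound $\exp(c\log^2K)$ of Theorem \ref{thm:value} and the exponential bound of Proposition \ref{prop:snap}.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{BFS} L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. In \emph{FOCS}, 1986.
\bibitem{BEN} E. Bonnet-Weill, V. Ehrlacher and L. Nenna. A reduced-order model for parametrized Optimal Transport problems. arXiv:2604.09325, 2026.
\bibitem{BGK} R. Bottesch, D. Gavinsky and H. Klauck. Correlation in hard distributions in communication complexity. In \emph{APPROX/RANDOM}, 2015. Numbering as in arXiv:1508.05189.
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015.
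\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49, 2017.
\bibitem{FLN} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. In \emph{STOC}, 2002.
\bibitem{For} A. Forrow, J.-C. H\"utter, M. Nitzan, P. Rigollet, G. Schiebinger and J. Weed. Statistical optimal transport via factored couplings. arXiv:1806.07348, 2018.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{GU} C. Greif and K. Urban. Decay of the Kolmogorov $N$-width for wave problems. arXiv:1903.08488, 2019.
\bibitem{KMSY} G. Kol, S. Moran, A. Shpilka and A. Yehudayoff. Approximate nonnegative rank is equivalent to the smooth rectangle bound. In \emph{ICALP}, 2014.
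\bibitem{OW} R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. In \emph{ICALP}, 2007.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 1993.
\bibitem{Raz} A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.
\bibitem{War} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Wyn} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

\end{document}
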